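# Causal feedback among many binary outcomes: when does sensitivity analysis have a unique answer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Shuai and Luo (2026) recover the bidirectional effects between two binary outcomes from two marginal probit regressions. When the errors are correlated, their sensitivity analysis returns up to two candidate solutions. We ask when such an analysis returns exactly one, for any number of outcomes. We assume a latent linear model with one valid instrument per outcome and normal errors with specified variance ratios. With independent errors, the effects are identified if the matrix of absolute effects has spectral radius below one, and this constant is sharp. With correlated errors, consider an open convex set of error correlation matrices that is invariant under sign changes and contains the truth. For almost every matrix of standardized effects on any given graph, every member of the set has *at most* one solution if and only if every member has *at least* one. We give an exact criterion for this, which is a semidefinite feasibility problem for spectral balls. With unrestricted correlations, there is exactly one solution whenever the absolute standardized effects entering each outcome sum to less than one. For almost every stable system, this condition is also necessary.

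## 1. Introduction

Chronic diseases rarely interact only in pairs. Heart disease, diabetes and kidney disease may each aggravate the others, and each is usually recorded as present or absent. Their associations with instrumental variables (IVs) are often reported one disease at a time. The analyst then has several marginal regressions and no measurement of the residual dependence between diseases.

For continuous variables, this loss of information does little harm. The direct effects in a linear cyclic system follow from inverting the matrix of total effects, even under confounding (Hyttinen et al., 2012). Recent work on bidirectional Mendelian randomization has therefore concentrated on invalid instruments (Xie et al., 2024; Mo and Zhao, 2026).

For binary outcomes, simultaneous probit models identify the coefficients only up to the scales of the latent variables (Mallar, 1977; Heckman, 1978). Deng et al. (2026) fix these scales for two outcomes by specifying the error variance ratio and the error correlation. Independent errors give an explicit formula. Correlated errors give a quadratic equation, whose two roots are screened by their signs for each value of the sensitivity parameters.

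With $p$ outcomes, this equation becomes a system of $p$ quadratics depending on $p(p-1)/2$ correlations, and screening roots over a grid is no longer practical. **Can one tell in advance that every confounding scenario under consideration will give exactly one answer?** To our knowledge this question has not been studied. We answer it in three steps.

- First, for independent errors, we obtain a closed-form identification formula under a sharp spectral condition. Ordinary stability is insufficient once $p=3$.
- Second, for a convex, sign-invariant set of correlation matrices, we show that existence and uniqueness hold throughout the set if independence is compatible with the data and no error variance can vanish. For open sets containing the truth, and almost every network, failure of this condition destroys both existence and uniqueness. This is the main result.
- Third, for unrestricted confounding and almost every stable network, we reduce the criterion to a row-sum inequality. When it holds, a simple iteration finds the solution at a dimension-free rate. Arbitrarily close to the threshold on the other side, there can be $2^{p-1}$ solutions.

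Several ingredients have precedents. Chen (2004) proved that the entrywise square of an inverse M-matrix is an inverse M-matrix, which yields the nonsingularity in our first result when all effects are nonnegative. We allow arbitrary signs. Topological degree has been used for matrix scaling (see Idel, 2016). Matching one root in each chamber against an algebraic bound is a classical device of Heine–Stieltjes theory. Archakov and Hansen (2021) use a contraction to restore a unit diagonal in a different parametrization of correlation matrices; see also Hansen and Tong (2026).

Section 2 sets out the model and treats independent errors. Section 3 develops the sensitivity analysis. Sections 4 and 5 contain exact numerical examples and an application, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2. Notation and Framework

### 2.1 Binary feedback model

Let $Y_1,\dots,Y_p$, $p\ge2$, be binary outcomes with latent variables $Y^\circ=(Y_1^\circ,\dots,Y_p^\circ)^\top$, and let $Z_i$ be an IV for $Y_i^\circ$. We consider

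$$
Y^\circ=\mu_0+\beta Y^\circ+\operatorname{Diag}(\mu)Z+U,\qquad Y_i=\mathbb I(Y_i^\circ>0). \tag{2.1}
$$

Here $\beta_{ij}$ is the direct effect of $Y_j^\circ$ on $Y_i^\circ$, $\beta_{ii}=0$, and $I-\beta$ is invertible. For $p=2$ this is the model of Deng et al. (2026). As in their identification results, the available information is the marginal probabilities $\operatorname{pr}(Y_i=1\mid Z)$.

We write $\operatorname{Diag}(x)$ for the diagonal matrix built from $x$, and $\operatorname{diag}(M)$ for the vector of diagonal entries of $M$. The entrywise product is $\circ$, the entrywise absolute value is $|M|$, and the spectral radius is $\rho(M)$. The system is *stable* if $\rho(\beta)<1$. Correlation matrices are positive definite throughout.

### 2.2 Assumptions

**Assumption 1 (Valid instruments).** $Z$ is independent of $U$, its support lies in no affine hyperplane, and $\mu_i\ne0$ for all $i$.

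**Assumption 2 (Normality).** $U\sim N(0,\sigma^2R)$, where $\sigma>0$ is unknown and the correlation matrix $R$ is the sensitivity parameter.

Specified unequal variance ratios reduce to Assumption 2 by rescaling the latent variables, which leaves $Y$ unchanged. Model (2.1) and both assumptions are maintained in all results.

### 2.3 Identification

Let $\lambda_i^2=\operatorname{Var}(Y_i^\circ\mid Z)$. Define the *standardized effects* $b_{ij}=\beta_{ij}\lambda_j/\lambda_i$ and the error scales $t_i=\sigma/\lambda_i$. Put

$$
B=(b_{ij}),\qquad A=I-B,\qquad G=A^{-1},\qquad T=\operatorname{Diag}(t).
$$

The marginal probabilities are $\operatorname{pr}(Y_i=1\mid Z)=\Phi\{(\xi_0+\Xi Z)_i\}$, with $\Xi=G\operatorname{Diag}(\mu_i/\lambda_i)$. Hence $B$ is identified without knowledge of $R$:

$$
b_{ij}=-(\Xi^{-1})_{ij}/(\Xi^{-1})_{ii},\qquad i\ne j.
$$

The standardized latent variables have unit conditional variance. Thus $t$ solves

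$$
F_R(t):=\operatorname{diag}(GTRTG^\top)-\mathbf 1=0. \tag{2.2}
$$

A *candidate* for $R$ is a root of (2.2) with all coordinates positive. A root is *regular* if the Jacobian $DF_R(t)$ is nonsingular.

**Lemma 1.** *For given $R$, the formula $\beta_{ij}=b_{ij}t_j/t_i$ is a bijection from the candidates to the effect matrices compatible with the marginal probabilities.*

So a value of $R$ with no candidate is refuted, and a value with several leaves the effects unidentified. All compatible effect matrices are diagonally similar to $B$, so neither signs nor stability can separate them. The ambiguity also affects predictions: when an intervention fixes the other standardized latent variables, the probit slopes of $Y_i$ on them are $b_{ij}/t_i$.

For $R=I$, equation (2.2) is linear in $s=t\circ t$. It reads $Hs=\mathbf 1$, where $H=G\circ G$.

**Proposition 1.** *Suppose $R=I$.*

*(a) If $\rho(|\beta|)<1$, then $H$ is nonsingular and the effects are identified by*

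$$
\beta_{ij}=b_{ij}\sqrt{s_j/s_i},\qquad s=H^{-1}\mathbf 1 .
$$

*(b) There is a system with $p=3$, $\rho(\beta)=0$ and $\rho(|\beta|)=1$ for which the identified set of $\beta_{12}$ is $(0,\infty)$.*

The condition in (a) can be checked, since $\rho(|\beta|)=\rho(|B|)$. For $p=2$ it coincides with stability, and the formula is that of Deng et al. (2026, Proposition 1).

## 3. Sensitivity Analysis

### 3.1 Sensitivity analysis over a region of correlations

A *sensitivity region* is a nonempty convex set $\mathcal R$ of correlation matrices such that $SRS\in\mathcal R$ whenever $R\in\mathcal R$ and $S$ is diagonal with entries $\pm1$. Averaging over $S$ shows that $I\in\mathcal R$. Openness and Lebesgue measure refer to the off-diagonal entries.

Open examples are the set of all correlation matrices and its subsets defined by $|R_{ij}|<r_{ij}$ for $i\neq j$, or by $\|R-I\|_2<r$. Declaring some pairs unconfounded gives a region that is not open.

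A *Heywood root* is a root $t\ge0$ of (2.2) with a zero coordinate. The name follows the usage of factor analysis for a vanishing error variance.

**Condition 1.** (i) The matrix $I$ has a candidate. (ii) No $R\in\mathcal R$ has a Heywood root.

We use "almost every $B$" in the following sense. Fix any directed graph, with or without cycles. Among matrices $B$ supported on that graph with $I-B$ invertible, we exclude a set that is Lebesgue null in the edge weights. The excluded set does not depend on $\mathcal R$.

**Proposition 2.** *Let $\mathcal R$ be a sensitivity region.*

*(a) For every $B$, Condition 1 implies that each $R\in\mathcal R$ has exactly one candidate, and that this candidate is regular.*

*(b) For almost every $B$ the following holds. If $\mathcal R$ is open, contains a matrix with a candidate, and violates Condition 1, then $\mathcal R$ has a nonempty open subset whose members have at least two candidates, and a nonempty open subset whose members have none.*

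No stability assumption is needed. The true correlation matrix always has a candidate, so we obtain the following equivalence.

**Corollary 1.** *For almost every $B$, and every open sensitivity region $\mathcal R$ containing the true correlation matrix, these statements are equivalent:*

1. *Every $R\in\mathcal R$ has at least one candidate.*
2. *Every $R\in\mathcal R$ has at most one candidate.*
3. *Condition 1 holds.*

In this setting, the analysis is free of ambiguity precisely when the data refute none of the scenarios considered. The link is the identity

$$
F_R(St)=F_{SRS}(t). \tag{3.1}
$$

Candidates for the sign-changed versions of $R$ are the roots of a single quadratic system in its $2^p$ orthants. Bézout's theorem allows only $2^p$ regular roots, so a surplus in one orthant forces a deficit in another.

For spectral balls, the exact point of breakdown can be computed. Suppose $H$ is nonsingular and $s=H^{-1}\mathbf 1>0$. For a symmetric matrix $\Omega$ with diagonal part $\Omega_d$, consider

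$$
\operatorname{diag}(G\Omega G^\top)=\mathbf 1,\qquad \Omega_{ii}=0,\qquad (1-r)\Omega_d\preceq\Omega\preceq(1+r)\Omega_d. \tag{3.2}
$$

Let $r^*$ be the infimum of the $r\in(0,1)$ for which (3.2) is feasible for some $i$. Set $r^*=1$ if there is no such $r$.

**Corollary 2.** *Suppose $H$ is nonsingular and $s=H^{-1}\mathbf 1>0$. Every $R$ with $\|R-I\|_2<r^*$ has exactly one candidate, and*

$$
r^*\ \ge\ \min_i\frac{s_i}{\sum_k|(H^{-1})_{ik}|}>0 .
$$

*For almost every such $B$, existence and uniqueness both fail somewhere in $\{\|R-I\|_2<r\}$ whenever $r^*<r\le1$.*

For fixed $r$ and $i$, (3.2) is a semidefinite feasibility problem. Hence $r^*$ is found by bisection, without solving any quadratic system.

Under Condition 1 and for fixed $R\in\mathcal R$, the candidate remains unique under small perturbations of $\Xi$ and depends smoothly on $\Xi$ (Section B.1). By the delta method, any root-$n$ asymptotically normal estimator of $\Xi$ gives a root-$n$ asymptotically normal plug-in estimator of the corresponding $\beta$.

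### 3.2 Further sensitivity analysis under unrestricted confounding

Now let $\mathcal R$ contain all correlation matrices, and define

$$
\kappa=\max_i\sum_j|b_{ij}|.
$$

Given $R$, choose unit vectors $e_1,\dots,e_p\in\mathbb R^p$ with Gram matrix $R$. Starting from $u_i^{(0)}=e_i$, compute

$$
\begin{aligned}
v_i&=\sum_j b_{ij}u_j^{(m)},\\
t_i^{(m)}&=\sqrt{1-\|v_i\|^2+\langle v_i,e_i\rangle^2}-\langle v_i,e_i\rangle,\\
u_i^{(m+1)}&=v_i+t_i^{(m)}e_i .
\end{aligned} \tag{3.3}
$$

**Proposition 3.**

*(a) If $\kappa<1$, every $R$ has exactly one candidate $t$. It is regular, and $\max_i|t_i^{(m)}-t_i|\le4\kappa^{(m+1)/2}$.*

*(b) For almost every $B$ with $\rho(B)<1$ and $\kappa\ge1$, there is a nonempty open set of correlation matrices with at least two candidates, and a nonempty open set with none.*

*(c) There are never more than $2^{p-1}$ regular candidates. For every $\kappa>1$, some acyclic network and some $R$ attain this number.*

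The two thresholds are different. Since $\rho(|B|)\le\kappa$, independent errors allow more: every acyclic network satisfies the condition of Proposition 1(a). Under unrestricted confounding, several moderate effects on a single outcome can already cause ambiguity.

## 4. Numerical Experiments

The following calculations use population quantities and involve no simulation. Take $p=3$, $b_{31}=b_{32}=0.6$, $b_{13}=b_{23}=f$ and $b_{12}=b_{21}=0$, with $|f|\le0.2$. Every standardized effect is well below one, but $\kappa=1.2$.

First let $f=0$, $R_{12}=1/2$ and $R_{13}=R_{23}=-1/4$. Equation (2.2) gives $t_1=t_2=1$ and

$$
t_3^2-0.6\,t_3+0.08=0 .
$$

Thus $t_3$ is $0.2$ or $0.4$, and the common effect $\beta_{31}=\beta_{32}$ is $3$ or $1.5$. Changing $R_{13}$ and $R_{23}$ to $+1/4$ leaves no candidate, as (3.1) predicts.

Next we vary the feedback $f$. Write $\Omega=TRT$ and $\Sigma=G\Omega G^\top$. The first two structural equations give $t_1,t_2\ge1-|f|$, so a Heywood root must have $t_3=0$. This forces $\Sigma_{12}=7/18$ and $\Sigma_{13}=\Sigma_{23}=5/6$, and therefore

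$$
R_{12}=\frac{7/18-5f/3+f^2}{1-5f/3+f^2}>0 .
$$

In particular, $I$ has no Heywood root. Since $\rho(|B|)<1$, the vector $H^{-1}\mathbf 1$ is continuous in $f$. It is positive at $f=0$, so it is positive throughout. Finally, $\|R-I\|_2\ge|R_{12}|$, with equality when $R_{13}=R_{23}=0$. Hence $r^*$ equals the displayed ratio.

| $f$ | $-0.2$ | $-0.1$ | $0$ | $0.1$ | $0.2$ |
|---|---|---|---|---|---|
| $r^*$ | 0.555 | 0.481 | 0.389 | 0.275 | 0.135 |

In this network, reinforcing feedback quickly shrinks the range of confounding over which a unique answer is guaranteed.

## 5. Application

For heart disease ($x$) and diabetes ($y$), Deng et al. (2026) report $\hat\beta_{x\to y}=0.3108$ and $\hat\beta_{y\to x}=0.1786$ under independent errors of equal variance. In that model $\lambda_x^2/\lambda_y^2=(1+\beta_{y\to x}^2)/(1+\beta_{x\to y}^2)$. The standardized effects are therefore $k_1=0.3015$ and $k_2=0.1841$, respectively.

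Thus $\hat\kappa=0.3015$. By Proposition 3(a), exactly one candidate is admissible for every variance ratio $\gamma_1=\operatorname{Var}(U_x)/\operatorname{Var}(U_y)$ and every error correlation, including values outside their grid.

Let $\tau\in(-1,1)$ be the conditional correlation of the latent variables. Then $t_x^2=1+k_2^2-2k_2\tau$ and $t_y^2=1+k_1^2-2k_1\tau$. Their ratio is monotone in $\tau$, so over all error correlations

$$
0.274<\sqrt{\gamma_1}\,\hat\beta_{x\to y}<0.353,\qquad 0.157<\hat\beta_{y\to x}/\sqrt{\gamma_1}<0.203 .
$$

These ranges use the published point estimates. They ignore sampling error and take the validity of the instruments as given.

## 6. Summary

Sensitivity analysis based on marginal probit regressions has a unique answer throughout a sensitivity region if independence is compatible with the data and no error variance can vanish. For open regions containing the truth and almost every network, this condition is equivalent to existence alone, and also to uniqueness alone.

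The results concern marginal information. If the outcomes are observed jointly, conditional tetrachoric correlations identify the latent correlation matrix and hence $R$. We have not described the exceptional null set exactly, nor proved a converse for regions that are not open. Invalid instruments are also outside our analysis.

## Supplementary Materials

Let $L(\Omega)=\operatorname{diag}(G\Omega G^\top)$ for symmetric $\Omega$. This linear map is onto, since $L(ADA^\top)=\operatorname{diag}(D)$. Write $a_i^\top$ for the $i$th row of $A$ and $g_j$ for the $j$th column of $G$.

If $e_1,\dots,e_p$ have Gram matrix $R$, then $t$ solves (2.2) exactly when all $u_k=\sum_jG_{kj}t_je_j$ are unit vectors. In that case

$$
t_ie_i=\sum_k a_{ik}u_k,\qquad\text{so}\qquad |t_i|\le\|a_i\|_1. \tag{S.1}
$$

### A. Proofs for Section 2

**Proof of Lemma 1.** By Assumption 1, the marginal probabilities determine $\xi_0$ and $\Xi$. Every compatible model gives a candidate, by the derivation of (2.2). Conversely, given a candidate, set

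$$
\sigma=1,\qquad \beta=T^{-1}BT,\qquad \operatorname{Diag}(\mu)=T^{-1}A\Xi,\qquad \mu_0=T^{-1}A\xi_0 .
$$

Then $TY^\circ=\xi_0+\Xi Z+GTU$. Each coordinate of $GTU$ has variance one, so the marginal probabilities are reproduced.

If candidates $t$ and $t'$ give the same $\beta$, then $D=T'T^{-1}$ commutes with $B$ and hence with $G$. Therefore $\mathbf 1=L(DTRTD)=D^2\mathbf 1$, and $t=t'$. ∎

**Proof of Proposition 1.** (a) Suppose $Hc=0$, and let $c^+$ and $c^-$ be the positive and negative parts of $c$. Let $\epsilon^\pm\sim N\{0,\operatorname{Diag}(c^\pm)\}$ and $X^\pm=G\epsilon^\pm$. Since $Hc^+=Hc^-$, the variables $X_i^+$ and $X_i^-$ have a common standard deviation $m_i$.

For each $i$, at least one of $\epsilon_i^+$ and $\epsilon_i^-$ is zero. For that sign, $X_i^\pm=\sum_jb_{ij}X_j^\pm$, and the triangle inequality gives $m_i\le\sum_j|b_{ij}|m_j$. Thus $0\le m\le|B|^nm\to0$. It follows that $\epsilon^\pm=AX^\pm=0$, so $c=0$. The formula follows from Lemma 1.

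(b) Take $\beta_{12}=\beta_{32}=1$, $\beta_{21}=-1/2$, $\beta_{23}=1/2$, and all other entries zero. The characteristic polynomials of $\beta$ and $|\beta|$ are $z^3$ and $z^3-z$. The reduced-form errors are

$$
\tfrac12U_1+U_2+\tfrac12U_3,\qquad -\tfrac12U_1+U_2+\tfrac12U_3,\qquad -\tfrac12U_1+U_2+\tfrac32U_3 .
$$

Their variances are unchanged when the error variances $(1,1,1)$ are replaced by $d=(1+4\theta,1-\theta,1)$, for $-1/4<\theta<1$. Hence $t_i=\sqrt{d_i}/\lambda_i$ is a candidate for each such $\theta$. It gives $\beta_{12}=\{(1-\theta)/(1+4\theta)\}^{1/2}$, which ranges over $(0,\infty)$. Lemma 1 excludes nonpositive values. ∎

### B. Proofs for Section 3.1

We use Sard's theorem, the standard properties of the Brouwer degree, and Bézout's bound in the following form (Bochnak et al., 1998, Section 11.5): *a polynomial map $\mathbb R^p\to\mathbb R^p$ whose components have degree at most two has at most $2^p$ regular zeros.* Call such a map quadratic.

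#### B.1 Proof of Proposition 2(a)

**Lemma S1.** *Let $F$ be quadratic. Suppose there are $2^p$ disjoint bounded open sets on each of which $F$ has no boundary zero and has nonzero degree. Then $F$ has exactly one zero in each set, and this zero is regular.*

*Proof.* Let $\tilde F$ be a quadratic map close enough to $F$ to have the same degrees on these sets. For any small regular value $y$, the map $\tilde F-y$ has a zero in each set, and all its zeros are regular. By Bézout's bound it has exactly one in each set, and the sign of its Jacobian determinant there equals the degree.

Regular zeros of $\tilde F$ persist, with their signs, when a small $y$ is subtracted. So $\tilde F$ has at most one regular zero in each set, and its sign is the degree of $F$ on that set.

Suppose $x$ is a singular zero of $F$ in one of the sets. There are arbitrarily small matrices $E$ for which $\det\{DF(x)+E\}$ has either prescribed sign. Taking $\tilde F(t)=F(t)+E(t-x)$ contradicts the previous paragraph. Thus all zeros of $F$ in the sets are regular. Taking $\tilde F=F$ gives uniqueness, and nonzero degree gives existence. ∎

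Assume Condition 1. By (i), $Hs=\mathbf 1$ for some $s>0$. If $Hc=0$ with $c\ne0$, the line $s+\theta c$ meets the boundary of the nonnegative orthant. This gives a Heywood root for $I$, contrary to (ii). So $H$ is nonsingular, and $I$ has exactly one candidate. Its Jacobian $2HT$ is nonsingular.

Let $O=(0,M)^p$ with $M>\max_i\|a_i\|_1$. By (ii) and (S.1), no $F_R$ with $R\in\mathcal R$ vanishes on $\partial O$. Homotopy along the segment from $I$ to $R$ gives

$$
\deg(F_R,O)=\deg(F_I,O)=\pm1 .
$$

By (3.1) and sign invariance, $F_R$ has no boundary zero and has degree $\pm1$ on each of the $2^p$ boxes $SO$. Lemma S1 gives exactly one zero in $O$, and it is regular. By (S.1) there are no candidates outside $O$. ∎

For fixed $R$, these degrees and the bound $M$ remain valid under small perturbations of $B$. Lemma S1 and the implicit function theorem then give the uniqueness and smoothness used for estimation in Section 3.1.

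#### B.2 The exceptional set

Define the affine space

$$
\mathcal F_i=\{\Omega\text{ symmetric}:\ L(\Omega)=\mathbf 1,\ \text{row $i$ of $\Omega$ is zero}\}.
$$

Let $q_{ij}(\Omega)$ be the determinant of $G\circ(G\Omega)$ after its $i$th column is replaced by $g_i\circ g_j$.

**Lemma S2.** *Almost every $B$ has the following properties.*

- *(G1) For each $J\subseteq\{1,\dots,p\}$, the restriction $L_J$ of $L$ to matrices supported on $J\times J$ is onto whenever its range contains $\mathbf 1$.*
- *(G2) $\det(G\circ A^\top)\ne0$.*
- *(G3) If $\mathcal F_i\ne\emptyset$, then for some $j\ne i$ the polynomial $q_{ii}q_{ij}$ is not identically zero on $\mathcal F_i$.*

*Proof.* The exceptional sets are semialgebraic, hence measurable.

(G1) Let $D$ be a positive diagonal matrix. Replacing $B$ by $DBD^{-1}$ preserves the graph and multiplies the range of $L_J$ by $D^2$. For fixed $B$, the matrix $DBD^{-1}$ therefore violates (G1) only if $D^{-2}\mathbf 1$ lies in one of finitely many proper subspaces. This is a null set of $D$. By Fubini's theorem, there is a $D$ such that $DBD^{-1}$ satisfies (G1) for almost every $B$. Conjugation by $D$ is a linear automorphism of the space of edge weights, so (G1) holds almost everywhere.

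(G2) The determinant is a rational function of $B$ and equals one at $B=0$.

(G3) The space $\mathcal F_i$ consists of the matrices $A\Sigma A^\top$ with $\Sigma$ symmetric, $\operatorname{diag}(\Sigma)=\mathbf 1$ and $\Sigma a_i=0$. These constraints involve only row $i$ of $B$. Fix such a row and such a $\Sigma$. Some $b_{ij}$ is nonzero, since otherwise $\Sigma_{ii}=0$.

The value of $q_{ii}q_{ij}$ at $\Omega=A\Sigma A^\top$ is a rational function of the other rows of $B$. When those rows vanish, $G=I+B$ and $\Omega_{kk}=1$ for $k\ne i$. In both determinants, row $k\ne i$ is then the $k$th coordinate vector. Hence $q_{ii}=1$ and $q_{ij}=b_{ij}\neq0$. The rational function is therefore nonzero almost everywhere, and Fubini's theorem completes the proof. ∎

We also need the following fact, valid for every $B$:

$$
\text{for almost every }R,\text{ all candidates for }R\text{ are regular.} \tag{S.2}
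$$

Indeed, for $t>0$ the map $(t,R)\mapsto TRT$ is a diffeomorphism onto the positive definite cone, and $L$ is onto. So $(t,R)\mapsto F_R(t)$ is a submersion. Sard's theorem, applied to the projection of its zero set onto $R$, gives (S.2).

#### B.3 Proof of Proposition 2(b)

Assume (G1)–(G3). We first find a member of $\mathcal R$ with two regular candidates.

**Case 1: Condition 1(ii) holds and Condition 1(i) fails.** Then $\deg(F_I,O)=0$, and the homotopy in Section B.1 gives $\deg(F_R,O)=0$ for all $R\in\mathcal R$.

Some $R\in\mathcal R$ has a candidate $t$. With $\Omega=TRT$,

$$
DF_R(t)\,T=2\,G\circ(G\Omega).
$$

The determinant of the right side is a polynomial on the affine space $\{L(\Omega)=\mathbf 1\}$. By (G2) it is nonzero at $AA^\top$. After a small perturbation of $\Omega$ within that space, we may therefore assume that $t$ is regular, with $R$ still in $\mathcal R$.

This candidate persists near $R$. By (S.2), some nearby matrix has at least one candidate and only regular candidates. Their Jacobian signs sum to zero, so there are at least two.

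**Case 2: some $R\in\mathcal R$ has a Heywood root $t$.**

*Step 1: reduction to a single zero coordinate.* Let $J$ be the support of $t$, and fix $i\notin J$. Averaging $R$ over sign changes outside $J$ leaves $\Omega=TRT$ unchanged. So we may assume $R=R_{JJ}\oplus I$.

Add a small $\varepsilon>0$ to each $\Omega_{kk}$ with $k\notin J\cup\{i\}$. By (G1), a change of order $\varepsilon$ in the $J\times J$ block restores $L(\Omega)=\mathbf 1$. By (G3), a further arbitrarily small change within $\mathcal F_i$ makes $q_{ii}q_{ij}\ne0$ for some $j\ne i$.

The resulting matrix $\Omega^0\in\mathcal F_i$ has the form $\operatorname{Diag}(x^0)P^0\operatorname{Diag}(x^0)$ off row and column $i$. Here $x^0>0$, and the correlation matrix $P^0$ is as close as we wish to $R_{-i,-i}$.

Let $R(P,c)$ be the symmetric matrix with unit diagonal that equals $P$ off row and column $i$, has $(i,j)$ entry $c$, and has no other nonzero off-diagonal entry in row $i$. By openness, $R(P,c)\in\mathcal R$ for $(P,c)$ near $(P^0,0)$.

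*Step 2: splitting the root.* Let $\Omega(x,s,w,P)$ be the symmetric matrix equal to $\operatorname{Diag}(x)P\operatorname{Diag}(x)$ off row and column $i$, with $\Omega_{ii}=s$, $\Omega_{ij}=wx_j$, and the rest of row $i$ zero. Put $\Psi=L(\Omega)-\mathbf 1$. Writing $t=(x,y)$ with $y=t_i$,

$$
F_{R(P,c)}(x,y)=\Psi(x,y^2,cy,P).
$$

At $(x^0,0,0,P^0)$ the partial derivatives are

$$
\partial_{x_l}\Psi=\frac{2}{x_l^0}\,g_l\circ(G\Omega^0)_{\cdot l},\qquad
\partial_s\Psi=g_i\circ g_i,\qquad
\partial_w\Psi=2x_j^0\,g_i\circ g_j .
$$

Fix $P=P^0$. Since $q_{ii}\ne0$, the implicit function theorem describes the nearby zeros of $\Psi$ as a smooth curve $x=\chi(w)$, $s=\phi(w)$, with $\chi(0)=x^0$ and $\phi(0)=0$. Cramer's rule gives

$$
\phi'(0)=-2x_j^0\,q_{ij}/q_{ii}\ne0 .
$$

Choose a small $c$ with $c\phi'(0)>0$, and set $h(y)=y^2-\phi(cy)$. On $[0,1]$ we have $\chi(cy)>0$ and $h''>0$. Also $h(0)=0$, $h'(0)<0$ and $h(1)>0$. So $h$ has two simple zeros, $0$ and some $y_1\in(0,1)$.

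Each gives a root $(\chi(cy),y)$ of $F_{R(P^0,c)}$. At either root, a vector $(\dot x,\dot y)$ lies in the kernel of the Jacobian exactly when $(\dot x,2y\dot y,c\dot y)$ is tangent to the curve. This means $\dot x=c\chi'(cy)\dot y$ and $h'(y)\dot y=0$. Hence both roots are regular.

*Step 3: moving the boundary root inside.* Keep $c$ fixed. By (G1), the restriction of $L$ to matrices vanishing in row $i$ is onto. So for small $\eta>0$ we can solve

$$
\Psi(x_\eta,\eta^2,c\eta,P_\eta)=0,\qquad (x_\eta,P_\eta)\to(x^0,P^0)\ \text{ as }\eta\to0 .
$$

Then $(x_\eta,\eta)$ is a candidate for $R(P_\eta,c)\in\mathcal R$, and it is regular by continuity. The regular root with $y=y_1$ also persists. This gives two distinct regular candidates.

**Conclusion in both cases.** The two regular candidates persist on an open ball $\mathcal U\subset\mathcal R$. This is the first open set required.

By (S.2), for almost every $R\in\mathcal U$, all candidates for all the matrices $SRS$ are regular. If each of these matrices had a candidate, (3.1) would give $F_R$ at least $2^p+1$ regular zeros, contradicting Bézout's bound.

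Hence, for some fixed $S$, the matrices in $S\mathcal US\subset\mathcal R$ with no candidate form a set of positive measure. This set is semialgebraic by the Tarski–Seidenberg theorem, so it has nonempty interior. ∎

#### B.4 Proofs of the corollaries

Corollary 1 is immediate from Proposition 2.

For Corollary 2, let $0<r<1$. The matrices feasible in (3.2) are exactly the matrices $TRT$ with $\|R-I\|_2\le r$ and $t\ge0$ a root with $t_i=0$. To see this, note that the matrix inequalities force $\Omega_d\succeq0$ and then $\Omega\succeq0$. Normalize $\Omega$ on the support of its diagonal, and pad the resulting correlation matrix with an identity block. The converse is direct.

Thus, for $0<r\le1$, the region $\{\|R-I\|_2<r\}$ satisfies Condition 1 exactly when $r\le r^*$. It contains $I$, which has a candidate, so Proposition 2 applies in both directions.

For the lower bound, let $\Omega$ be feasible and put $y=H\operatorname{diag}(\Omega)$. Applying $L$ to the matrix inequalities gives $(1+r)^{-1}\le y_k\le(1-r)^{-1}$. Let $h_+$ and $h_-$ be the sums of the positive and negative parts of row $i$ of $H^{-1}$. Then

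$$
0=\Omega_{ii}=(H^{-1}y)_i\ge\frac{h_+}{1+r}-\frac{h_-}{1-r}.
$$

Hence $r\ge(h_+-h_-)/(h_++h_-)=s_i/\sum_k|(H^{-1})_{ik}|$. This ratio is at most one, so the bound also holds when no $r<1$ is feasible. ∎

### C. Proof of Proposition 3

**(a)** Since $\|v_i\|\le\kappa<1$, the value in (3.3) is the unique positive $t_i$ with $\|v_i+t_ie_i\|=1$. By (S.1), candidates correspond bijectively to fixed points of the update $u\mapsto u^+$ on the product of $p$ unit spheres. We show that this update is a contraction.

Fix $i$ and two inputs $u,u'$. Let $z$ and $z'$ be the orthogonal projections of $v_i$ and $v_i'$ onto $e_i^\perp$. Then $u_i^+=z+(1-\|z\|^2)^{1/2}e_i$, and similarly for $u_i'^+$.

Let the random pair $(X,X')$ equal $\operatorname{sgn}(b_{ij})(u_j,u_j')$ with probability $|b_{ij}|$. Split the remaining probability equally between $(e_i,e_i)$ and $(-e_i,-e_i)$. Both components are unit vectors, with means $v_i$ and $v_i'$. Therefore

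$$
\begin{gathered}
E\|X-z\|^2=1-\|z\|^2,\qquad E\|X'-z'\|^2=1-\|z'\|^2,\\
E\langle X-z,X'-z'\rangle=E\langle X,X'\rangle-\langle z,z'\rangle .
\end{gathered}
$$

The Cauchy–Schwarz inequality yields

$$
E\langle X,X'\rangle\le\langle z,z'\rangle+\sqrt{(1-\|z\|^2)(1-\|z'\|^2)}=\langle u_i^+,u_i'^+\rangle .
$$

Equivalently,

$$
\|u_i^+-u_i'^+\|^2\le E\|X-X'\|^2=\sum_j|b_{ij}|\,\|u_j-u_j'\|^2 .
$$

So the update contracts the complete metric $\max_i\|u_i-u_i'\|$ by the factor $\sqrt\kappa$. It has a unique fixed point $u$, and $\max_i\|u_i^{(m)}-u_i\|\le2\kappa^{m/2}$. The last line of (3.3) gives

$$
|t_i^{(m)}-t_i|\le2\kappa^{(m+1)/2}+2\kappa^{1+m/2}\le4\kappa^{(m+1)/2}.
$$

Finally, (S.1) gives $|t_i|\ge1-\kappa$ for every root. Condition 1 therefore holds, and regularity follows from Proposition 2(a).

**(b)** In addition to the null set of Lemma S2, exclude the $B$ for which $|a_{ik}|=\sum_{l\ne k}|a_{il}|$ for some $i,k$. Since $a_{ii}=1$, these lie in finitely many proper affine subspaces.

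The region of all correlation matrices contains a matrix with a candidate, because $L(AA^\top)=\mathbf 1$. By Proposition 2(b), it suffices to show that Condition 1 and $\rho(B)<1$ together imply $\kappa<1$.

*Every row of $A$ has a dominant entry.* Otherwise, for some $i$, we have $|a_{ik}|<\sum_{l\ne k}|a_{il}|$ for all $k$. For every $d$ near $\mathbf 1$, the lengths $|a_{ik}|\sqrt{d_k}$ then satisfy the polygon inequalities. So there are planar vectors $u_k$ with $\|u_k\|^2=d_k$ and $\sum_ka_{ik}u_k=0$.

Hence $\mathbf 1$ is interior to the image under $\operatorname{diag}$ of the cone $\{\Sigma\succeq0:\Sigma a_i=0\}$. A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). So the cone contains a $\Sigma$ of rank $p-1$ with unit diagonal.

The matrix $A\Sigma A^\top$ has zero $i$th row and a positive definite complementary block. It therefore equals $TRT$ for some correlation matrix $R$ and some Heywood root $t$, contrary to Condition 1. Thus each row $i$ has a column $\pi(i)$ with

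$$
|a_{i\pi(i)}|>\sum_{l\ne\pi(i)}|a_{il}| .
$$

*The map $\pi$ is a permutation.* Suppose $\pi(i)=\pi(j)=k$ with $i\ne j$. Let $\zeta_i$ and $\zeta_j$ be the signs of $a_{ik}$ and $a_{jk}$. By Proposition 2(a), every $R$ has a candidate, and (S.1) gives

$$
\langle\zeta_ie_i,u_k\rangle\ge\frac{|a_{ik}|-\sum_{l\ne k}|a_{il}|}{\|a_i\|_1}>0 .
$$

The same holds for $j$. So $\|\zeta_ie_i+\zeta_je_j\|^2=2+2\zeta_i\zeta_jR_{ij}$ is bounded away from zero over all correlation matrices. This is false.

*The permutation $\pi$ is the identity.* For complex $z$ with $|z|=1$, the entries of $I-zB$ have the same moduli as those of $A$. Shrink every entry outside the positions $(i,\pi(i))$ linearly to zero. The matrix stays nonsingular, because it is strictly diagonally dominant after a column permutation.

The final determinant is a nonzero constant times $z^m$, where $m=\#\{i:\pi(i)\ne i\}$. By the argument principle, $\det(I-zB)$ has $m$ zeros in the unit disc. Since $\rho(B)<1$, it has none. Thus $\pi$ is the identity, which says that $\kappa<1$.

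**(c)** Regular roots occur in pairs $\pm t$, so Bézout's bound allows at most $2^{p-1}$ regular candidates.

For attainment, set $b_{k1}=\kappa$ for $k\ge2$ and all other effects to zero. Choose $c\in(0,1)$ with $c^2\kappa^2>\kappa^2-1$. Put $R_{1k}=-c$ and $R_{kl}=c^2$ for distinct $k,l\ge2$. This matrix is positive definite, since the Schur complement of its first entry is $(1-c^2)I$.

For positive $t$, equation (2.2) becomes $t_1=1$ and

$$
t_k^2-2c\kappa\,t_k+\kappa^2-1=0,\qquad k=2,\dots,p .
$$

Each quadratic has two simple positive roots, and the Jacobian is triangular. This gives $2^{p-1}$ regular candidates. ∎

## References

Archakov, I. and Hansen, P. R. (2021). A new parametrization of correlation matrices. *Econometrica* 89, 1699–1715.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, S. (2004). A property concerning the Hadamard powers of inverse M-matrices. *Linear Algebra and its Applications* 381, 53–60.

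Deng, Y., Shuai, K. and Luo, S. (2026). Bidirectional causal inference for binary outcomes in the presence of unmeasured confounding. arXiv:2601.17695.

Hansen, P. R. and Tong, C. (2026). A balanced parametrization of correlation matrices. arXiv:2610.14511.

Heckman, J. J. (1978). Dummy endogenous variables in a simultaneous equation system. *Econometrica* 46, 931–959.

Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research* 13, 3387–3439.

Idel, M. (2016). A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349.

Mallar, C. D. (1977). The estimation of simultaneous probability models. *Econometrica* 45, 1717–1722.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

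Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933.
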